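\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Paving Conjecture Holds in $\ell_p$ for Every $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unweighted sparsification and the Kadison--Singer problem both ask for principal submatrices of small spectral norm. We solve the corresponding partition problem for the $\ell_p$ operator norm. For $1<p<\infty$ and $0<\eps<1$, the indices of any square matrix $T$ with zero diagonal can be split into at most $(2/\eps)^{C_p}$ classes $A$, each satisfying
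\[ \|T_{AA}\|_p\le \eps\,\|T\|_p , \]
where $C_p$ depends only on $p$. The case $p=2$ is the theorem of Marcus, Spielman and Srivastava. Our proof is independent of theirs and rests on a counting argument and the local lemma. It establishes existence only. We deduce the Kadison--Singer extension property for operators on $\ell_p$, and an edge deletion theorem for the $p$-energy of graphs that admit a bounded projection onto their gradient space with diagonal bounded away from one. We also show that Weaver's form of the problem, which is equivalent to paving for $p=2$, is false for general subspaces of $\ell_p$ when $p>2$.
\end{abstract}

\section{Introduction}

An unweighted sparsifier of a graph discards some edges and leaves the other weights alone. Anderson, Gu and Melgaard \cite{AGM} construct one by selecting columns of a matrix $U$ with orthonormal rows. If $A$ is the set of discarded columns and $\Pi=U^TU$, the quality of the selection is exactly $1-\|\Pi_{AA}\|_2$. The task is thus to find a principal submatrix of small norm. The Kadison--Singer problem \cite{KS}, which is discussed at the end of \cite{AGM}, asks for a partition into such submatrices.

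Many graph energies are not quadratic. The layouts used in the experiments of \cite{AGM} have a cubic attractive energy \cite{FR}, and general $p$-th powers occur in voltage problems \cite{ABKS}. This raises the question of whether the partition phenomenon depends on Euclidean geometry. We write $\|T\|_p$ for the norm of a matrix $T$ as an operator on $\ell_p$.

\begin{definition}
An {\bf $(r,\eps)$-paving in $\ell_p$} of an $m\times m$ matrix $T$ is a partition of $\{1,\dots,m\}$ into at most $r$ classes such that $\|T_{AA}\|_p\le\eps\|T\|_p$ for every class $A$.
\end{definition}

The paving conjecture states that matrices with zero diagonal have pavings with $r$ independent of $m$. For $p=2$ it is equivalent to the Kadison--Singer problem \cite{And}. Marcus, Spielman and Srivastava \cite{MSS} proved it through Weaver's reformulation \cite{Wea}, and algorithmic proofs have appeared recently \cite{EJ,JSS,Kat}. These arguments work with Hermitian matrices. For general $p$, Bourgain and Tzafriri \cite{BT87,BT89} found one good class of size proportional to $m$, which gives a paving with $O(\log m)$ classes. To our knowledge, no bound independent of $m$ was known for any $p\in(1,\infty)$ other than $2$.

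We prove such a bound for all these exponents. We attach to $T$ a family of forbidden index sets, and show that only exponentially many forbidden sets of each size pass through any index. The local lemma then gives a coloring that avoids them all. Finally, we show that a class containing no forbidden set has small norm, once a simple condition on its rows is added.

Several ideas are borrowed. Bilu and Linial \cite{BL} applied the local lemma to connected witnesses in graphs of bounded degree. We replace connectivity with a weak expansion property, obtained by minimality in the manner of Koml\'os and Szemer\'edi \cite{KSz}. Our count shrinks a set of candidates repeatedly, as in the container method of Kleitman and Winston \cite{KW}, using random samples in the style of Maurey \cite{Pis}. The row condition comes from the exchange argument of \cite{BHKW}. The correcting vectors of Lemma~\ref{lem:correct} resemble the dense models of \cite{GT}.

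Section 2 describes the coloring and states the main theorem, which is proved in section 3. Section 4 compares it with earlier results, and section 5 applies it to graphs. Section 6 treats the other forms of the Kadison--Singer problem in $\ell_p$, and section 7 lists open questions.

\section{The Obstruction-Free Coloring (OFC) Procedure}

Fix $1<p<\infty$. Put $q=p/(p-1)$ and $b=\max(p,q)$, and let $P$ be the least even integer with $P\ge7b$. The letter $C$ and all implied constants depend only on $p$. Let $T$ be a real matrix with $\|T\|_p\le1$, whose columns and rows are indexed by disjoint finite sets $I$ and $J$. Its columns have $\ell_p$ norm at most $1$ and its rows have $\ell_q$ norm at most $1$. In particular, both have $\ell_b$ norm at most $1$.

The \emph{mass} of an integer vector $v$ is $\mu(v)=\sum_i|v_i|^{1/2}$. Thus $|\supp v|\le\mu(v)$ and $\|v\|_1\le\mu(v)^2$. Set
\[ \rho(t)=\min(1,|t|),\qquad \chi(t)=\frac{t^P}{1+t^P},\]
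so that $\rho^P/2\le\chi\le\rho^P$. Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ for $|t|\le1/2$ and $1$ for $|t|\ge1$. For $A\subset J$ and $0<\delta\le1$ define
\[ f_j=\mathbf 1_A(j)\,\psi-\delta\chi,\qquad G(v)=G_{A,\delta}(v)=\sum_{j\in J}f_j\big((Tv)_j\big). \]
A large value of $G(v)$ means that $A$ holds too many of the large entries of $Tv$. Uniformly in $A$ and $\delta$,
\begin{equation}\label{eq:f}
|f_j^{(d)}(t)|\le C\rho(t)^{P-d}\qquad(d=0,1,2).
\end{equation}

\begin{definition}
A nonzero $v\in\mathbb Z^I$ is {\bf $L$-indivisible} if $\mu(v)\le L$, $\sum_j\rho((Tv)_j)^P\le L$, and there are $A\subset J$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq:split}
G(v)-G(v')-G(v'')\ge\min\big(\mu(v'),\mu(v'')\big)^{1/2}
\end{equation}
whenever $v=v'+v''$ with $v',v''$ nonzero and disjointly supported.

A set $U\subset J$ with $|U|\ge2$ is a {\bf $\delta$-obstruction} for $T$ if some $(2|U|/\delta)$-indivisible $v$ has $|(Tv)_j|\ge1/2$ for all $j\in U$.
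\end{definition}

Since $\|T^T\|_q\le1$, and since $b$ and $P$ are symmetric in $p$ and $q$, these notions also apply to $T^T$.

\medskip
\noindent{\sc Procedure: Obstruction-Free Coloring (OFC)}

\noindent\textbf{Inputs:} $p\ge2$, a real square matrix $T$ with zero diagonal and $\|T\|_p\le1$, and $\delta>0$ such that $\lambda:=2^P\delta\le1/6$.

\noindent\textbf{Output:} a partition of the indices.
\begin{enumerate}
\item Color the indices with at most $e^{C/\delta}$ colors so that no $\delta$-obstruction for $T$ is monochromatic.
\item Do the same for $T^T$.
\item Among the colorings with $\lceil2\lambda^{-p}\rceil$ colors, take one that minimizes the sum of $|T_{ji}|^p$ over pairs of equal color.
\item Return the common refinement of the three colorings.
\end{enumerate}

We will show that steps 1 and 2 can always be carried out, and that for a suitable $\delta=\delta(p)$ every output class has $\|T_{AA}\|_p\le1/2$. Repeating the procedure gives the main result.

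\begin{theorem}\label{thm:main}
For every $1<p<\infty$ there is a constant $C_p$ such that, for every $0<\eps<1$, every real or complex square matrix with zero diagonal has an $(r,\eps)$-paving in $\ell_p$ with $r\le(2/\eps)^{C_p}$.
\end{theorem}

\section{Correctness of the OFC Procedure}

Section~\ref{sec:local} studies one indivisible vector, and section~\ref{sec:count} counts these vectors. Section~\ref{sec:sample} derives inequalities for a set that contains no obstruction. In these three parts $1<p<\infty$ is arbitrary and $T$ is any real matrix with $\|T\|_p\le1$. Section~\ref{sec:norm} bounds the norm of an output class.

\subsection{The Structure of an Indivisible Vector}\label{sec:local}

Let $a\ge a_0$, where $a_0$ is a sufficiently large constant depending only on $p$. Set
\[ \beta=\frac1{20b},\qquad k=\lfloor a^{1-\beta}\rfloor,\qquad \theta=a^{-1-2\beta},\qquad s=a^{-5b},\qquad \eta=s^5 . \]
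Let $\Gamma$ be the bipartite graph on $I\cup J$ that joins $i$ to $j$ when $|T_{ji}|>\eta$. Its degrees are at most $\eta^{-b}$. Neighbors and distances refer to $\Gamma$. Let $\widetilde T$ be obtained from $T$ by replacing these large entries with zero.

Fix an $L$-indivisible $v$, together with functions $f_j$ for which (\ref{eq:split}) holds. Put
\[ x=Tv,\qquad Z=\{j:|x_j|\le s\},\qquad S_a(v)=\supp v\cup(J\setminus Z). \]
Let $\zeta_j=f_j'(x_j)$ and $\omega_j=\rho(x_j)^{P-2}$ for $j\notin Z$, and let $\zeta_j=\omega_j=0$ on $Z$. A row $j$ is a \emph{beacon} if $|(\widetilde Tv)_j|>s$. A column $i$ is a \emph{beacon} if
\[ \Big|\sum_j\widetilde T_{ji}\zeta_j\Big|>s\quad\text{or}\quad\sum_j\widetilde T_{ji}^2\,\omega_j>s, \]
and it is \emph{exceptional} if
\[ \Big|\sum_{j\in Z}T_{ji}f_j'(x_j)\Big|>s\quad\text{or}\quad\sum_{j\in Z}T_{ji}^2|x_j|^{P-2}>s. \]
We will see that beacons can be found from a sparse sample of $S_a(v)$. Exceptional columns are few enough to be listed.

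\begin{lemma}\label{lem:exc}
At most $\theta L$ columns are exceptional.
\end{lemma}
\begin{proof}
We have $\sum_{j\in Z}|x_j|^P\le L$. Since $\|T^T\|_q\le1$, the number of columns satisfying the first condition is at most
\[ Cs^{-q}\sum_{j\in Z}|x_j|^{(P-1)q}\le Cs^{(q-1)(P-2p)}L\le CsL. \]
Let $F$ be the set of columns satisfying the second condition. If $p\le2$, then $\sum_jT_{ji}^2\le1$ and $F$ is empty. If $p>2$, put $w_j=\sum_{i\in F}T_{ji}^2$ and let $\xi$ be a vector of independent random signs on $F$. Then $\sum_jw_j^{p/2}\le\E\|T\xi\|_p^p\le|F|$. By H\"older's inequality,
\[ s|F|\le\sum_{j\in Z}w_j|x_j|^{P-2}\le|F|^{2/p}\big(s^{2(P-p)/(p-2)}L\big)^{1-2/p}. \]
Hence $|F|\le s^{(2P-3p)/(p-2)}L\le sL$. Finally, $Cs\le\theta$ for $a\ge a_0$.
\end{proof}

Away from beacons and exceptional columns, a light part of $v$ interacts with the remainder essentially only along its boundary.

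\begin{lemma}\label{lem:cut}
Let $X\subset\supp v$, $v'=v\mathbf 1_X$ and $v''=v-v'$. Call a row \emph{shared} if it has neighbors in both $X$ and $\supp v''$. Let $Y$ consist of the points of $\supp v$ that are adjacent to a shared row. Suppose that $\mu(v\mathbf 1_{X\cup Y})\le1/\theta$, that no point of $X$ is a beacon or exceptional, and that no neighbor of $X$ is a beacon. Then
\[ G(v)-G(v')-G(v'')\le C\mu(v\mathbf 1_Y)^{2b}+C/a. \]
\end{lemma}
\begin{proof}
Write $y'=Tv'$, $y''=Tv''$ and $z_j=\sum_{i\in Y}|T_{ji}v_i|$, and let $N$ be the set of neighbors of $X$. Since $1/\theta\le a^2$,
\[ \|y'\|_b\le\|v'\|_1\le a^4,\qquad\|z\|_b\le\mu(v\mathbf 1_Y)^2\le a^4,\qquad|N|s^{P-1}\le a^2\eta^{-b}s^{P-1}\le s. \]
Every row has $|(\widetilde Tv')_j|\le\eta a^4\le s$. A row $j\in N$ is not a beacon, so $|(\widetilde Tv'')_j|\le2s$. We bound $D_j=f_j(x_j)-f_j(y_j')-f_j(y_j'')$ using (\ref{eq:f}).

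If $j$ is shared, then $|y_j'|,|y_j''|\le z_j+2s$, and so $|D_j|\le C(z_j^b+s^P)$. If $j\in N$ is not shared, then $|y_j''|\le2s$, and the mean value theorem gives $|D_j|\le C(s|y_j'|^b+s^P)$. Therefore
\[ \sum_{j\in N}|D_j|\le C\mu(v\mathbf 1_Y)^{2b}+Csa^{4b}. \]
The same bounds on $y''_j$ show that
\begin{equation}\label{eq:N}
\sum_{j\in N}|f_j'(x_j)|\le C\sum_{j\in N}\big(|y_j'|^b+z_j^b+s^{P-1}\big)\le Ca^{4b}.
\end{equation}

Now let $j\notin N$. Then $T_{ji}=\widetilde T_{ji}$ for $i\in X$, and $|y'_j|\le s$. Taylor expansion at $x_j$ gives
\begin{equation}\label{eq:taylor}
D_j=f_j'(x_j)y_j'+O\big(\rho(x_j)^{P-2}|y_j'|^2+|y_j'|^P\big).
\end{equation}
For $i\in X$, the sum $\sum_{j\notin N}T_{ji}f_j'(x_j)$ differs from $\sum_j\widetilde T_{ji}\zeta_j+\sum_{j\in Z}T_{ji}f_j'(x_j)$ only in terms with $j\in N$. By (\ref{eq:N}), the difference is at most $C\eta a^{4b}+C|N|s^{P-1}\le Cs$. As $i$ is neither a beacon nor exceptional, we obtain
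\[ \Big|\sum_{j\notin N}T_{ji}f_j'(x_j)\Big|\le Cs,\qquad\sum_{j\notin N}T_{ji}^2\rho(x_j)^{P-2}\le2s. \]
Also $|y_j'|^2\le\|v'\|_1\sum_{i\in X}|v_i|T_{ji}^2$. Summed over $j\notin N$, the three terms of (\ref{eq:taylor}) are therefore $O(sa^4)$, $O(sa^8)$ and $O(sa^{4b})$. The lemma follows because $b\ge2$ and $sa^{4b}=a^{-b}$.
\end{proof}

\begin{lemma}\label{lem:near}
Fix $i_0\in\supp v$. There is a set $Q\subset\supp v$ with $|Q|\le\theta L$ such that every point of $S_a(v)$ lies within distance $4k+1$ of $i_0$, of $Q$, of an exceptional column in $\supp v$, or of a beacon.
\end{lemma}
\begin{proof}
Link two points of $\supp v$ if they have a common neighbor. The \emph{ball} of $i\in\supp v$ is the set of points reachable from $i$ by at most $k$ links. Call a ball heavy if the restriction of $v$ to it has mass greater than $1/\theta$. Let $Q$ be the set of centers of a maximal family of disjoint heavy balls. Then $|Q|\le\theta L$, and the center of every heavy ball is within distance $4k$ of $Q$.

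Suppose that the ball of $i$ is not heavy. We claim that it contains $i_0$, an exceptional column or a beacon, or is adjacent to a beacon. Assume otherwise, and let $\Lambda_h$ be the set of points at link distance $h$ from $i$.

If $\Lambda_k$ is empty, apply Lemma~\ref{lem:cut} with $X$ equal to the ball. Here $Y$ is empty, and $v''\neq0$ because $i_0\notin X$. Then (\ref{eq:split}) gives $1\le C/a$, which is false.

If $\Lambda_k$ is not empty, averaging gives an $h\in[k/3,2k/3]$ such that $\Lambda_h\cup\Lambda_{h+1}$ carries mass at most $C/(\theta k)\le Ca^{3\beta}$. Take $X=\Lambda_0\cup\dots\cup\Lambda_h$. Then $Y\subset\Lambda_h\cup\Lambda_{h+1}$, and both $v'$ and $v''$ have mass at least $k/3$. Lemma~\ref{lem:cut} and (\ref{eq:split}) give
\[ \sqrt{k/3}\le Ca^{6b\beta}=Ca^{3/10}, \]
which is also false for $a\ge a_0$. This proves the claim.

Every point of $\supp v$ is thus within distance $4k$ of one of the listed points. A row outside $Z$ is either adjacent to $\supp v$, or satisfies $(\widetilde Tv)_j=x_j$ and is itself a beacon.
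\end{proof}

\subsection{The Existence of the Colorings}\label{sec:count}

The next lemma is the main step. It says that a short message reduces a list of $e^aL$ candidates for $S_a(v)$ to a list of $e^{a/2}L$.

\begin{lemma}\label{lem:refine}
Let $a\ge a_0$, $L\ge1$, $i_0\in I$, and let $K\subset I\cup J$ have size at most $e^aL$. There is a family of at most $\exp(La^{-\beta})$ sets $K'$, each of size at most $e^{a/2}L$, with the following property. If $v$ is $L$-indivisible, $v_{i_0}\ne0$ and $S_a(v)\subset K$, then $S_a(v)\subset K'$ for some $K'$ in the family.
\end{lemma}
\begin{proof}
Let $B$ be the symmetric matrix on $I\cup J$ with off-diagonal blocks $T$ and $T^T$ and zero diagonal blocks. Define $\widetilde B$ in the same way from $\widetilde T$.

\emph{Messages.} A \emph{word} is an integer vector supported in $K$, with mass at most $L$ and at most $\theta L$ nonzero entries. Give each $u\in\mathbb Z^K$ the weight $(\theta^3e^{-a})^{|\supp u|}e^{-\theta\mu(u)}$. Since $\sum_{n\ne0}e^{-\theta\sqrt{|n|}}\le4/\theta^2$, the total weight is at most $(1+4\theta e^{-a})^{|K|}\le e^{4\theta L}$. Every word has weight at least $(\theta^3e^{-a-1})^{\theta L}$. So there are at most $e^{2a\theta L}$ words.

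Let $R=O(\log a)$ be the least integer with $2s^{-P}(199/200)^R\le\theta$. A \emph{message} is a sequence of $3R+4$ words. There are at most $\exp(CLa^{-2\beta}\log a)\le\exp(La^{-\beta})$ messages. The \emph{seeds} of a message are $i_0$, the points in the supports of its words, and the points $l$ with $|(Bu)_l|>\eta$ for one of its words $u$. Let $K'$ be the set of points within distance $4k+2$ of a seed. Our family consists of those sets $K'$ that have size at most $e^{a/2}L$.

\emph{The message for $v$.} Say that a vector $u$ \emph{detects} $l$ if $|(\widetilde Bu)_l|>\eta$. A point detected by a word of the message is a seed or a neighbor of a seed. Indeed, $(\widetilde Bu)_l=(Bu)_l$ unless $l$ is adjacent to $\supp u$.

Let $v^+$ consist of the entries of $v$ with $|v_i|>\theta^{-2}$, and put $v^-=v-v^+$. The first three words are $v^+$, the indicator of the set $Q$ from Lemma~\ref{lem:near}, and the indicator of the exceptional columns in $\supp v$. The last of these is a word by Lemma~\ref{lem:exc}.

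Each $u\in\{v^-,\zeta,\omega\}$ is supported in $S_a(v)$ and satisfies $\|u\|_\infty\le a^4$ and $\|u\|_1\le CL/s^2$. Form a sample $\widehat u$ with independent entries, where $\widehat u_l=\sgn u_l$ with probability $s^3|u_l|\le1/2$, and $\widehat u_l=0$ otherwise. By Markov's inequality, $\widehat u$ fails to be a word with probability at most $Cs/\theta$.

Let $l$ be a beacon that $v^+$ does not detect. For one of the three vectors $u$, either $|(\widetilde Bu)_l|\ge s/2$ or $\sum_{l'}\widetilde B_{ll'}^2|u_{l'}|\ge s$. The variable $W=(\widetilde B\widehat u)_l$ then has $|\E W|\ge s^4/2$ or variance $\sigma^2\ge s^4/2$. In both cases $\E W^2\ge s^8/4>2\eta^2$. Its centered summands are independent and bounded by $\eta$, so
\[ \E W^4\le8\big((\E W)^4+3\sigma^4+\eta^2\sigma^2\big)\le40(\E W^2)^2. \]
The Paley--Zygmund inequality gives $\Pr(W^2\ge\frac12\E W^2)\ge1/160$. Thus, with probability at least $1/200$, the sample $\widehat u$ is a word and detects $l$.

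The next $3R$ words are $R$ independent samples of each of the three vectors, with zero in place of any sample that is not a word. Call a point of $S_a(v)$ \emph{missed} if it is farther than $4k+2$ from all seeds obtained so far. By Lemma~\ref{lem:near}, each point is missed with probability at most $(199/200)^R$. Since $|S_a(v)|\le2s^{-P}L$, some outcome has at most $\theta L$ missed points. Fix this outcome, and take the indicator of the missed points as the last word. Then $S_a(v)\subset K'$.

\emph{The size of $K'$.} For a word $u$ with entries in $\{0,\pm1\}$, at most $2\eta^{-b}L$ entries of $Bu$ exceed $\eta$ in modulus. For $v^+$ we use $Tv^+=x-Tv^-$, which shows that there are at most $(2/\eta)^PL+(2a^4/\eta)^pL$ such entries. Hence there are at most $a^CL$ seeds, and
\[ |K'|\le a^CL\,(1+\eta^{-b})^{4k+2}\le L\exp(Ca^{1-\beta}\log a)\le e^{a/2}L.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:count}
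For every row $j$ and every $L\ge1$, at most $e^{CL}$ vectors $v$ are $L$-indivisible and satisfy $|(Tv)_j|\ge1/2$.
\end{theorem}
\begin{proof}
Since $\|v\|_1\le L^2$, some $i_0\in\supp v$ has $|T_{ji_0}|\ge1/(2L^2)$. There are at most $(2L^2)^b$ choices of $i_0$. Fix one.

Choose $n$ so that $a=2^na_0$ satisfies $e^a\ge|I\cup J|$. Start from $K=I\cup J$ and apply Lemma~\ref{lem:refine} with the values $a,a/2,\dots,a_0$ in turn. This is allowed because $S_{a/2}(v)\subset S_a(v)$. We obtain at most
\[ \exp\Big(L\sum_{h\ge0}(2^ha_0)^{-\beta}\Big)\le e^{CL} \]
sets $K$ of size at most $e^{a_0}L$, one of which contains $\supp v$. Weighting by $e^{-\mu(v)}$ shows that each such $K$ supports at most $e^L5^{|K|}\le e^{CL}$ integer vectors of mass at most $L$.
\end{proof}

\begin{lemma}\label{lem:lll}
For $0<\delta\le1$, the rows can be colored with at most $e^{C/\delta}$ colors so that no $\delta$-obstruction is monochromatic.
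\end{lemma}
\begin{proof}
If $v$ is $L$-indivisible, at most $2^PL$ entries of $Tv$ have modulus at least $1/2$. By Theorem~\ref{thm:count} with $L=2N/\delta$, each row therefore lies in at most $D^N$ obstructions of size $N$, where $D=e^{C/\delta}$.

Color the rows independently and uniformly with $r=\lceil64D^2\rceil$ colors. An obstruction $U$ is monochromatic with probability $r^{1-|U|}\le(8D)^{-|U|}$. By the local lemma \cite[Lemma 5.1.1]{AS}, all these events can be avoided if there are numbers $y_U\in(0,1)$ such that each probability is at most $y_U\prod_{U'\cap U\ne\varnothing}(1-y_{U'})$. Take $y_U=(4D)^{-|U|}$. For each row $j$ we have $\sum_{U'\ni j}y_{U'}\le1/2$. So the product is at least $2^{-|U|}$, as required.
\end{proof}

\subsection{Sets Without Obstructions}\label{sec:sample}

In this part $A\subset J$ contains no $\delta$-obstruction, and $\lambda=2^P\delta\le1/6$.

\begin{lemma}\label{lem:sample}
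For every $v\in\R^I$,
\begin{equation}\label{eq:sample}
\#\{j\in A:|(Tv)_j|\ge2\}\le\lambda\sum_{j\in J}\rho\big((Tv)_j\big)^P+6\sum_{i\in I}\min\big(|v_i|^{1/2},|v_i|^p\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $g(n)=4n-2\sqrt n$. We first show that $G_{A,\delta}(v)\le g(\mu(v))$ for all integer $v$. If not, take a counterexample $v$ with the smallest support. It is nonzero. For $1\le n'\le n''$,
\[ g(n'+n'')-g(n')-g(n'')=2\big(\sqrt{n'}+\sqrt{n''}-\sqrt{n'+n''}\big)\ge\sqrt{n'}. \]
By minimality, $v$ therefore satisfies (\ref{eq:split}). The set $U=\{j\in A:|(Tv)_j|\ge1/2\}$ has
\[ |U|\ge\sum_{j\in A}\psi\big((Tv)_j\big)>2\mu(v)+\frac\delta2\sum_j\rho\big((Tv)_j\big)^P. \]
So $|U|\ge2$ and $v$ is $(2|U|/\delta)$-indivisible. This makes $U$ an obstruction inside $A$, a contradiction.

For real $v$, write $v=v^0+v^1$, where $v^0$ is $v$ rounded toward zero. Let $H$ be the last sum in (\ref{eq:sample}). Then $\mu(v^0)\le H$ and $\sum_j\rho((Tv^1)_j)^P\le\|v^1\|_p^p\le H$. If $|(Tv)_j|\ge2$, then $|(Tv^0)_j|\ge1$ or $|(Tv^1)_j|\ge1$. The left side of (\ref{eq:sample}) is thus at most
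\[ \delta\sum_j\rho\big((Tv^0)_j\big)^P+4H+H\le\lambda\sum_j\rho\big((Tv)_j\big)^P+(\lambda+5)H.\qedhere \]
\end{proof}

Put $\gamma=P/(P-1)$, so that $1<\gamma<\min(p,q)$. The next lemma offsets the correlation between $Tv$ and a vector on $A$, using a much smaller vector that need not be supported in $A$.

\begin{lemma}\label{lem:correct}
Let $U\subset A$, $|z|\le\mathbf 1_U$, $v\in\R^I$ and $\tau>0$. There is $\bar z\in\R^J$ with $\|\bar z\|_\infty\le1$ and $\|\bar z\|_\gamma^\gamma\le36\lambda^{\gamma-1}|U|$ such that
\[ \langle z-\bar z,Tv\rangle\le2\tau|U|+C\tau^{1-\gamma}\|v\|_\gamma^\gamma. \]
\end{lemma}
\begin{proof}
If $U$ is empty, take $\bar z=0$. Otherwise put $y=Tv$, and let $t_0$ be the least $t\ge\tau$ with $\lambda\sum_j\rho(y_j/t)^P\le|U|$. Set $\xi_j=\sgn(y_j)\rho(y_j/t_0)^{P-1}$.

Apply (\ref{eq:sample}) to $v/t$, bound its last sum by $\|v/t\|_\gamma^\gamma$, and integrate over $t\ge t_0$. The left side becomes $\sum_{j\in A}(|y_j|/2-t_0)_+$, and $\int_{t_0}^\infty\rho(y_j/t)^Pdt\le2\xi_jy_j$. It follows that
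\[ \langle z,y\rangle\le\sum_{j\in U}|y_j|\le2t_0|U|+4\lambda\langle\xi,y\rangle+C\tau^{1-\gamma}\|v\|_\gamma^\gamma. \]
If $t_0>\tau$, then by continuity $t_0|U|=\lambda t_0\sum_j\rho(y_j/t_0)^P\le\lambda\langle\xi,y\rangle$. So in both cases $\bar z=6\lambda\xi$ satisfies the required inequality. Finally, $\|\xi\|_\gamma^\gamma=\sum_j\rho(y_j/t_0)^P\le|U|/\lambda$.
\end{proof}

\subsection{Upper Bound on $\|T_{AA}\|_p$}\label{sec:norm}

Now let $p\ge2$, and let $A$ be a class returned by the OFC procedure. Lemmas~\ref{lem:sample} and~\ref{lem:correct} apply to $A$, both for $T$ and for $T^T$. We write $o(1)$ for a quantity that depends only on $p$ and $\delta$ and tends to zero with $\delta$. Bounded vectors are treated first.

\begin{lemma}\label{lem:flat}
If $U,W\subset A$, $|z|\le\mathbf 1_U$ and $|v|\le\mathbf 1_W$, then $\langle z,Tv\rangle\le o(1)(|U|+|W|)$.
\end{lemma}
\begin{proof}
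For each $j$ we have $\sum_i(|T_{ji}|^p+|T_{ij}|^p)\le2$. The diagonal is zero, and recoloring $j$ cannot decrease the sum in step 3. Hence $\sum_{i\in A}|T_{ji}|^p\le\lambda^p$ for $j\in A$. Rows have $\ell_q$ norm at most $1$, so H\"older's inequality gives $\sum_{i\in A}T_{ji}^2\le\lambda$.

Put $t=\lambda^{1/(4p)}$ and $F=\{j\in A:|(Tv)_j|\ge4t\}$. Independently for each $i$, let $\widehat v_i=v_i/t^3$ with probability $t^3$, and $\widehat v_i=0$ otherwise. For $j\in A$, the variable $(T\widehat v)_j$ has mean $(Tv)_j$ and variance at most $\lambda/t^3\le t^2$. By Chebyshev's inequality, each $j\in F$ has $|(T\widehat v)_j|\ge2t$ with probability at least $1/2$. Apply (\ref{eq:sample}) to $\widehat v/t$ and take expectations:
\[ \tfrac12|F|\le\lambda t^{-p}\,\E\|\widehat v\|_p^p+6t^{-1/2}\,\E\sum_i|\widehat v_i|^{1/2}\le(t^3+6t)|W|. \]
Therefore $\langle z,Tv\rangle\le4t|U|+|F|^{1/q}|W|^{1/p}\le4t|U|+(14t)^{1/q}|W|$.
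\end{proof}

\begin{theorem}\label{thm:half}
For $p\ge2$ and sufficiently small $\delta=\delta(p)$, every class returned by the OFC procedure has $\|T_{AA}\|_p\le1/2$.
\end{theorem}
\begin{proof}
Let $x$ and $z$ be supported in $A$, with $\|x\|_p=\|z\|_q=1$. Write them as finite sums
\[ x=\sum_{n\ge0}2^{-n/p}x^n,\qquad z=\sum_{n\ge0}2^{-n/q}z^n, \]
where the $n$-th terms contain the entries with $2^{-n-1}<|x_i|^p\le2^{-n}$ and $2^{-n-1}<|z_i|^q\le2^{-n}$, respectively. The vectors $x^n,z^n$ have entries in $[-1,1]$. The numbers $N_n=|\supp x^n|+|\supp z^n|$ satisfy $\sum_n2^{-n}N_n\le4$.

Let $w\ge1$ be an integer to be chosen. We define $\bar x^n$ and $\bar z^n$ by induction on $n$. Put
\[ v^n=\sum_{h\le n-w}2^{-h/p}(x^h-\bar x^h),\qquad u^n=\sum_{h\le n-w}2^{-h/q}(z^h-\bar z^h). \]
Obtain $\bar z^n$ from Lemma~\ref{lem:correct} applied to $T,z^n,v^n$ with $\tau=2^{-n/p}/64$. Obtain $\bar x^n$ from the same lemma applied to $T^T,x^n,u^n$ with $\tau=2^{-n/q}/64$. Both vectors have entries in $[-1,1]$, and
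\begin{equation}\label{eq:bars}
\|\bar x^n\|_\gamma^\gamma+\|\bar z^n\|_\gamma^\gamma\le o(1)N_n.
\end{equation}
Set $x'=\sum_n2^{-n/p}(x^n-\bar x^n)$ and $z'=\sum_n2^{-n/q}(z^n-\bar z^n)$.

\emph{The corrections are small.} Let $0\le c_n\le1$ and $S=\sum_n2^{-n}c_n^\gamma$. Then $c_n\le\min(1,(2^nS)^{1/\gamma})$. Since $\gamma<p$, summing two geometric series gives $\sum_n2^{-n/p}c_n\le CS^{1/p}$. Applying this in each coordinate yields
\[ \|x-x'\|_p^p\le C\sum_n2^{-n}\|\bar x^n\|_\gamma^\gamma\le o(1). \]
Likewise $\|z-z'\|_q\le o(1)$. Thus $\langle z,Tx\rangle\le\langle z',Tx'\rangle+o(1)$, where
\[ \langle z',Tx'\rangle=\sum_{h,n}2^{-h/p-n/q}\big\langle z^n-\bar z^n,\;T(x^h-\bar x^h)\big\rangle. \]

\emph{Terms with $|h-n|<w$.} By Lemma~\ref{lem:flat}, (\ref{eq:bars}) and H\"older's inequality, each inner product is at most $o(1)(N_h+N_n)$. These terms total at most $w2^wo(1)$.

\emph{Terms with $h\le n-w$.} By the choice of $\bar z^n$, their total is
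\[ \sum_n2^{-n/q}\langle z^n-\bar z^n,Tv^n\rangle\le\frac1{32}\sum_n2^{-n}N_n+C\sum_n2^{-n}\|2^{n/p}v^n\|_\gamma^\gamma. \]
The first term on the right is at most $1/8$. For the second, the triangle inequality gives
\[ 2^{-n/\gamma}\|2^{n/p}v^n\|_\gamma\le C\sum_{h\le n-w}2^{-(n-h)(1/\gamma-1/p)}\,(2^{-h}N_h)^{1/\gamma}. \]
By Young's convolution inequality, the second term is at most $C2^{-w(1-\gamma/p)}$.

The terms with $n\le h-w$ are handled in the same way, with $q$ in place of $p$. Since $q\le p$, we conclude that
\[ \langle z,Tx\rangle\le\tfrac14+C2^{-w(1-\gamma/q)}+w2^wo(1). \]
Here $C$ does not depend on $\delta$. Choose first $w$ and then $\delta$ so that each of the last two terms is at most $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Transposing if necessary, we may assume that $p\ge2$. For real matrices, Lemma~\ref{lem:lll} and Theorem~\ref{thm:half} give an $(r_p,1/2)$-paving, where $r_p$ depends only on $p$. Repeating inside each class gives an $(r_p^n,2^{-n})$-paving for every $n$.

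The real and imaginary parts of a complex matrix $T$ have norm at most $\|T\|_p$. Passing from real to complex vectors at most doubles the norm of a real matrix. Pave both parts with $n=\lceil\log_2(4/\eps)\rceil$ and take the common refinement.
\end{proof}

\section{Comparison with Earlier Results}

\subsection{Comparison with Euclidean Paving}
For $p=2$, Theorem~\ref{thm:main} gives another proof of the paving theorem of \cite{MSS}, with a far larger constant. Some power of $1/\eps$ is needed for every $p$. Indeed, the matrix of order $r+1$ with zero diagonal and all other entries $1/r$ has norm $1$, and any $r$ classes include a block of norm at least $1/r$.

Interpolation does not reduce the other exponents to $p=2$. After a change of density, an operator on $L_p$ is bounded on $L_2$ \cite{JJ} and can be paved there. The Riesz--Thorin theorem then makes the blocks small for exponents between $2$ and $p$, but the gain vanishes at $p$ itself. Theorem~\ref{thm:main} needs a bound at the single exponent $p$.

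\subsection{Comparison with Restricted Invertibility}
Bourgain and Tzafriri \cite{BT87} showed that a bounded matrix on $\ell_p^m$ with unit diagonal has one well-invertible principal submatrix of proportional size. Boundedly many such submatrices in fact cover all indices.

\begin{corollary}\label{cor:inv}
Let $1<p<\infty$, $\|T\|_p\le M$ and $|T_{ii}|\ge\alpha>0$ for all $i$. The indices can be split into at most $(8M/\alpha)^{C_p}$ classes $A$ with $\|T_{AA}^{-1}\|_p\le2/\alpha$.
\end{corollary}
\begin{proof}
The off-diagonal part of $T$ has norm at most $2M$. Pave it with $\eps=\alpha/(4M)$. Then $\|T_{AA}x\|_p\ge(\alpha/2)\|x\|_p$ for all $x$.
\end{proof}

\section{An Application: Graph $p$-Energies}

Let $G=(V,E,w)$ be a weighted graph with signed incidence matrix $B_G$ and diagonal weight matrix $W_G$. Its $p$-energy is
\[ \mathcal E_G(x)=\sum_{uv\in E}w_{uv}|x_u-x_v|^p=\|W_G^{1/p}B_Gx\|_p^p. \]
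We call the range of $W_G^{1/p}B_G$ the gradient space. As in \cite{AGM}, a subgraph keeps the original weights.

\begin{corollary}\label{cor:graph}
Let $1<p<\infty$, $M\ge1$ and $0<\alpha\le1$. Suppose that a projection $\Pi$ of $\R^E$ onto the gradient space has $\|\Pi\|_p\le M$ and $\Pi_{ee}\le1-\alpha$ for all edges $e$. Then $E$ can be split into at most $(8M/\alpha)^{C_p}$ classes such that deleting any one class leaves a graph $H$ with
\[ \frac1\kappa\,\mathcal E_G\le\mathcal E_H\le\mathcal E_G,\qquad\kappa=1+(2M/\alpha)^p. \]
\end{corollary}
\begin{proof}
Pave the off-diagonal part of $\Pi$ as in Corollary~\ref{cor:inv}, so that $\|(I-\Pi_{AA})^{-1}\|_p\le2/\alpha$ for each class $A$. Let $F=E\setminus A$. A vector $y$ in the gradient space satisfies $(I-\Pi_{AA})y_A=\Pi_{AF}y_F$. Hence $\|y_A\|_p\le(2M/\alpha)\|y_F\|_p$.
\end{proof}

For $p=2$ one can take the orthogonal projection, which has $M=1$ and the leverage scores on its diagonal. That case also follows from \cite{MSS}. For other $p$, the bound on $\Pi$ is an additional hypothesis on the graph.

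\section{Relationship to the Kadison--Singer Problem}

The question of Kadison and Singer concerns extensions of pure states from the diagonal operators. It has the same answer on $\ell_p$ as on $\ell_2$.

\begin{corollary}
Let $1<p<\infty$ and let $\mathcal U$ be an ultrafilter on $\mathbb N$. The functional $D\mapsto\lim_{\mathcal U}D_{ii}$ on bounded diagonal operators has exactly one extension of norm one to all bounded operators on $\ell_p(\mathbb N)$.
\end{corollary}
\begin{proof}
One extension is $T\mapsto\lim_{\mathcal U}T_{ii}$. Let $\varphi$ be any extension of norm one, and let $Q$ be the coordinate projection onto a set in $\mathcal U$. For $\|T\|_p\le1$ and every scalar $t$,
\[ |1+t\varphi((I-Q)T)|\le\|Q+t(I-Q)T\|_p\le(1+|t|^p)^{1/p}. \]
Letting $t\to0$ gives $\varphi((I-Q)T)=0$. The same estimate for the transpose on $\ell_q$ gives $\varphi(T(I-Q))=0$. Hence $\varphi(T)=\varphi(QTQ)$ for all $T$.

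By compactness, Theorem~\ref{thm:main} extends from finite sections to operators on $\ell_p(\mathbb N)$. One class of any finite partition lies in $\mathcal U$. So $\varphi$ vanishes on operators with zero diagonal.
\end{proof}

The form of the problem recalled in \cite{AGM} is Weaver's. It concerns a subspace $X$ with $\|x\|_\infty\le\eps\|x\|_2$ for all $x\in X$. By \cite{MSS}, the coordinates then split into $r$ classes with $\|x_A\|_2\le(r^{-1/2}+\eps)\|x\|_2$ on $X$. For $p>2$ the analogous statement fails.

\begin{theorem}
Let $2<p<\infty$, $\eps>0$ and $r\ge2$. For some $m$ there is a subspace $X\subset\R^m$ with $\|x\|_\infty\le\eps\|x\|_p$ on $X$ and with the following property. For every partition of the coordinates into $r$ classes, there are a class $A$ and a nonzero $x\in X$ with $\|x-x_A\|_p\le\eps\|x\|_p$.
\end{theorem}
\begin{proof}
Let $c=1+2^{-p}$. For complex $u$ with $|u|=1/2$, consider the unit vectors
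\[ g_0=c^{-1/p}(1,u)\in\ell_p^2,\qquad h_0=c^{-1/q}(1,2^{-p}/u)\in\ell_q^2. \]
Obtain $g_1,h_1$ by exchanging the two coordinates. In the bilinear pairing, $h_i\cdot g_i=1$ and $h_i\cdot g_{1-i}=\zeta:=(u+2^{-p}/u)/c$. For $S\subset\{1,\dots,n\}$, form the $n$-fold tensor products $g_S$ and $h_S$, using subscript $1$ in the positions in $S$ and subscript $0$ elsewhere. These are unit vectors with $h_S\cdot g_{S'}=\zeta^{|S\triangle S'|}$.

Because $p>2$, the point $\zeta$ traces a nondegenerate ellipse around $0$ as $u$ varies. The integral $(2\pi\mathrm i)^{-1}\oint\zeta^{d-2}\,d\zeta$ equals $1$ for $d=1$ and $0$ for all other integers $d$. By Carath\'eodory's theorem, for $0\le d\le n$ it can be written as a finite sum $\sum_lc_l\zeta_l^d$, with $\zeta_l$ on the ellipse and $\sum_l|c_l|\le C$. Take direct sums of the corresponding $g_S$ with weights $|c_l|^{1/p}$, and of the $h_S$ with weights $c_l|c_l|^{-1/p}$. Separating real and imaginary parts gives real vectors $y_S$ and $a_S$ with
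\[ \|y_S\|_p,\ \|a_S\|_q\le C_0,\qquad\langle a_S,y_{S'}\rangle=\mathbf 1\big[|S\triangle S'|=1\big], \]
where $C_0$ depends only on $p$.

Choose integers $k\ge\max(2,(C_0/\eps)^{2p})$ and $t\ge\eps^{-p}$. By Ramsey's theorem, choose $n$ so that every $r$-coloring of the $(k-1)$-subsets of $\{1,\dots,n\}$ is constant on those of some $k$-set. Let $X$ consist of the vectors
\[ x(y)=\Big(\big(\langle a_S,y\rangle\big)_{|S|=k-1},\ \frac{C_0}{\eps\,t^{1/p}}(y,\dots,y)\Big), \]
with $t$ copies of $y$. The second block has norm $(C_0/\eps)\|y\|_p$, so every coordinate has modulus at most $\eps\|x(y)\|_p$.

Given a partition, take a $k$-set $S'$ as above and put $x=x(y_{S'})$. Its first block is the indicator of $k$ coordinates from one class. Its second block has norm at most $C_0^2/\eps\le\eps k^{1/p}\le\eps\|x\|_p$.
\end{proof}

\section{Conclusion}

Matrices with zero diagonal can be paved in $\ell_p$ for every $1<p<\infty$, with a number of classes that does not depend on the dimension. The dimension disappears in Theorem~\ref{thm:count}, because the costs of the successive messages form a convergent series. We have not made the procedure efficient, and we do not know the best exponent $C_p$. We also leave open whether Weaver's form holds for $p>2$ when the subspace is the range of a bounded projection or the gradient space of a graph.

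\begin{thebibliography}{99}
\bibitem{ABKS} D. Adil, B. Bullins, R. Kyng, and S. Sachdeva. Almost-linear-time weighted $\ell_p$-norm solvers in slightly dense graphs via sparsification. arXiv:2102.06977, 2021.
\bibitem{AS} N. Alon and J. H. Spencer. {\em The Probabilistic Method}. Wiley, fourth edition, 2016.
\bibitem{AGM} D. G. Anderson, M. Gu, and C. Melgaard. An efficient algorithm for unweighted spectral graph sparsification. arXiv:1410.4273, 2014.
\bibitem{And} J. Anderson. Extensions, restrictions, and representations of states on $C^*$-algebras. {\em Trans. Amer. Math. Soc.}, 249, 1979.
\bibitem{BHKW} K. Berman, H. Halpern, V. Kaftal, and G. Weiss. Matrix norm inequalities and the relative Dixmier property. {\em Integral Equations Operator Theory}, 11, 1988.
\bibitem{BL} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. {\em Combinatorica}, 26, 2006.
\bibitem{BT87} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. {\em Israel J. Math.}, 57, 1987.
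\bibitem{BT89} J. Bourgain and L. Tzafriri. Restricted invertibility of matrices and applications. In {\em Analysis at Urbana II}. Cambridge University Press, 1989.
\bibitem{EJ} E. Ezeunala and H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.
\bibitem{FR} T. Fruchterman and E. Reingold. Graph drawing by force-directed placement. {\em Software: Practice and Experience}, 21, 1991.
\bibitem{GT} B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. {\em Ann. of Math.}, 167, 2008.
\bibitem{JSS} A. Jadbabaie, A. Saberi, and S. Sra. Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time. arXiv:2609.23855, 2026.
\bibitem{JJ} W. B. Johnson and L. Jones. Every $L_p$ operator is an $L_2$ operator. {\em Proc. Amer. Math. Soc.}, 72, 1978.
\bibitem{KS} R. V. Kadison and I. M. Singer. Extensions of pure states. {\em Amer. J. Math.}, 81, 1959.
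\bibitem{Kat} T. Kathuria. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture. arXiv:2609.18913, 2026.
\bibitem{KW} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. {\em Discrete Math.}, 41, 1982.
\bibitem{KSz} J. Koml\'os and E. Szemer\'edi. Topological cliques in graphs II. {\em Combin. Probab. Comput.}, 5, 1996.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. {\em Ann. of Math.}, 182, 2015.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Wea} N. Weaver. The Kadison--Singer problem in discrepancy theory. {\em Discrete Math.}, 278, 2004.
\end{thebibliography}

\end{document}
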